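# A dimension-free Hyers–Ulam theorem in $L^p$ for Gaussian and uniform laws, via empirical means.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a Gaussian law on $\mathbb R^d$ or the uniform law on a convex body, and let $f$ be a Borel function satisfying the two-point Jensen inequality up to an error $\varepsilon$. We show that some convex function $g$ satisfies

$$\|f-g\|_{L^p(P)}\le Cp^2\varepsilon,\qquad 1\le p<\infty,$$

with $C$ universal. In the uniform norm, studied by Hyers and Ulam (1952), the best constant grows like $\log d$. For each fixed $p$, the bound extends to Gaussian laws on a separable Hilbert space when $f\in L^p(P)$. It follows from a representation theorem: a law $\mu\le MP$ which is smaller than $P$ in the convex order is exactly the law of the mean of $k$ exchangeable random elements whose density with respect to $P$ is within $2M^{1/2}k^{-1/36}$ of $1$ in $L^{3/2}(P)$. We also obtain a convexity criterion based on the empirical Jensen inequality and an entropic Carathéodory theorem in measure, both with dimension-free constants.

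*Key words:* Jensen's inequality, approximately convex function, convex order, empirical mean, Gaussian measure, maximum entropy.

*MSC:* 60E15, 39B82, 52A41

## 1 Introduction

Jensen's inequality is both a property of convex functions and a means of recognizing them. The second use is the important one in statistics, and it becomes delicate when the dimension is large.

If $f$ is convex and $Y_1,\dots,Y_k$ are points of its domain with mean $\bar Y$, then

$$f(\bar Y)\le \frac1k\sum_{j=1}^k f(Y_j). \tag{1.1}$$

More generally, for two laws with finite first moment we write $\mu\preceq P$ (convex order) if

$$\int f\,d\mu\le\int f\,dP\quad\text{for every Lipschitz convex } f. \tag{1.2}$$

Leorato (2009) sought a criterion of convexity attached to a single law $P$ on a Hilbert space. That paper observes that (1.1) says little for an independent sample, because $\bar Y$ settles near the barycenter. It proposes instead inequalities of type (1.2) between conditional laws, to be checked up to a tolerance.

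This suggests two questions. Can the inequalities (1.2) be recovered from (1.1) by using *dependent* samples whose size does not grow with the dimension? And if $f$ satisfies Jensen's inequality up to a tolerance, is it close to a convex function under $P$?

We answer both for a class of log-concave laws on $\mathbb R^d$ which we call *admissible*. It contains the nondegenerate Gaussian laws, the uniform laws on convex bodies and the products of one-sided exponential laws. It is closed under conditioning on convex sets of positive probability.

Let $P$ be admissible, $\mu\preceq P$ and $\mu\le MP$. We prove that for every $k\ge2$ there is an exchangeable sample $Y_1,\dots,Y_k$ such that $\bar Y$ has law $\mu$, while $Y_1$ has a density $q$ with respect to $P$ satisfying

$$\|q-1\|_{L^{3/2}(P)}\le 2M^{1/2}k^{-1/36}. \tag{1.3}$$

For the second question, call $f$ *$\varepsilon$-convex* if

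$$f(\tau x+(1-\tau)y)\le \tau f(x)+(1-\tau)f(y)+\varepsilon$$

for all $x,y$ in its convex domain and all $\tau\in[0,1]$. We deduce from (1.3) that, for admissible $P$, every Borel $\varepsilon$-convex function admits a convex $g$ with

$$\|f-g\|_{L^p(P)}\le Cp^2\varepsilon,\qquad 1\le p<\infty. \tag{1.4}$$

No continuity or boundedness of $f$ is assumed. Both results extend to Gaussian laws on a separable Hilbert space, the second for fixed $p$ and $f\in L^p(P)$. We do not know whether they hold for all log-concave laws.

Hyers and Ulam (1952) proved that an $\varepsilon$-convex function of $d$ variables is uniformly within $C_d\,\varepsilon$ of a convex one. The best $C_d$ has order $\log d$; see Cholewa (1984), Laczkovich (1999) and Dilworth *et al.* (2002). Casini and Papini (1993) showed that the theorem fails in infinite dimension, and Cabello Sánchez *et al.* (2005) relate the subject to the geometry of Banach spaces. We know of no earlier bound in mean that is independent of $d$.

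On the real line, Mao and Wang (2015) described the convex order through limits of means of identically distributed variables. For the uniform law on an interval, Mao *et al.* (2019) showed that three variables suffice exactly.

In high dimension the closest work concerns Talagrand's convexity problem. Hua *et al.* (2026) proved that a vector dominated in the convex order by a standard Gaussian vector is a *sum* of a bounded number of standard Gaussian vectors. A sum is a dilated mean, and (1.1) leaves no room for dilation. For convex combinations, Johnston (2025) found sets of Gaussian measure close to one whose convex combinations of bounded length contain no large convex set. Our results involve no dilation, but they allow small exceptional sets.

The refined Jensen inequality of Leorato (2009) asserts that $P(\cdot\,|B)\preceq P(\cdot\,|A)$ for convex sets $B\subset A$ with the same barycenter. This is true on the line (Karlin and Novikoff, 1963), and also when $P$ is Gaussian and $A$ is the whole space (Hargé, 2004). In general it fails, already in the plane. Take $P$ uniform on $A=\{|x_1|+|x_2|\le1\}$ and $B=A\cap\{|x_2|\le t\}$. Then $\mathbb E(X_1^2\,|A)=1/6$, whereas $\mathbb E(X_1^2\,|B)\to1/3$ as $t\to0$. We therefore take (1.2) as a hypothesis and use no result of that paper.

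Our main tool is a minimum divergence projection in the sense of Csiszár (1975), with a convex order constraint on the law of $\bar Y$. The joint use of Hölder's and Prékopa's inequalities for the potentials of entropic problems appears in Fathi *et al.* (2020). The derivation of deviation bounds from the Prékopa–Leindler inequality goes back to Maurey (1991).

Section 2 proves (1.3) and Section 3 proves (1.4). Section 4 passes to Hilbert spaces, and Section 5 contains applications.

We write $\|\cdot\|_p$ for the norm of $L^p(P)$ and $\bar y=k^{-1}\sum_j y_j$. The letters $C,c$ denote positive universal constants which may change from line to line.

## 2 Convex order and empirical means in $\mathbb R^d$.

**Definition 1** *A law $P$ on $\mathbb R^d$ is admissible if it has density $e^{-V}1_D$, with $D$ open and convex and $V:D\to\mathbb R$, and if for all $z\in D$ and $\tau\in[0,1]$*

$$y\mapsto V(y)-V(\tau y+(1-\tau)z)\quad\text{is convex on } D. \tag{2.5}$$

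The case $\tau=0$ says that $V$ is convex. Hence $V$ is bounded below, is $P$-integrable and tends to $+\infty$ as $|x|\to\infty$, and $P$ has an exponential moment.

Condition (2.5) is preserved under sums and under restriction to open convex subsets. It holds for convex polynomials of degree at most two. It also holds for $-\alpha\log\ell$, with $\alpha\ge0$ and $\ell$ affine and positive on $D$: compare the Hessians using $\ell(\tau y+(1-\tau)z)\ge\tau\ell(y)$. This gives the examples of the Introduction, as well as the Gamma and Dirichlet laws with shape parameters at least one.

We shall use two classical theorems.

**Theorem 1 (Strassen, 1965)** *If $\mu\preceq\nu$ on $\mathbb R^d$, there are random vectors $X\sim\mu$ and $X'\sim\nu$ with $\mathbb E(X'\,|X)=X$.*

**Theorem 2 (Prékopa–Leindler inequality, see Prékopa, 1973)** *Let $0<\tau<1$ and let $h_0,h_1,h$ be nonnegative Borel functions on $\mathbb R^n$ with $h(\tau x+(1-\tau)y)\ge h_0(x)^\tau h_1(y)^{1-\tau}$ for all $x,y$. Then $\int h\ge(\int h_0)^\tau(\int h_1)^{1-\tau}$.*

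A law $m$ is log-concave if $m(E)\ge m(A)^\tau m(B)^{1-\tau}$ whenever $A,B,E$ are Borel and $E\supset\tau A+(1-\tau)B$. Laws with a log-concave density on an affine subspace have this property, which is preserved by linear images and weak limits (Borell, 1974).

We also use three elementary facts.

- An integral of log-convex functions is log-convex.
- A finite convex function on $D$ is an increasing limit of Lipschitz convex functions. Hence (1.2) extends to it, for laws carried by $D$.
- A sequence of convex functions bounded in $L^1_{\rm loc}(D)$ has a locally uniformly convergent subsequence, and is bounded below by a fixed multiple of $-(1+|x|)$.

**Theorem 3** *Let $P$ be admissible and let $\mu$ be a law with $\mu\preceq P$ and $\mu\le MP$. For every $k\ge2$ there is an exchangeable sample $Y_1,\dots,Y_k$ with the following properties.*

*(i) $\bar Y$ has law $\mu$.*

*(ii) $Y_1$ has a density $q$ with respect to $P$, and*

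$$\|q\|_2^2\le M,\qquad \|q-1\|_1\le 4\,(M^3/k)^{1/12}.$$

*(iii) If $g\in L^1(P)$ is convex on $D$ and $\int g\,d\mu=\int g\,dP$, then $g(\bar Y)=k^{-1}\sum_j g(Y_j)$ almost surely.*

*(iv) The law of the sample is a mixture of exchangeable log-concave laws, under each of which $\bar Y$ is constant.*

Inequality (1.3) follows from (ii), since $\|q-1\|_{3/2}\le\|q-1\|_1^{1/3}\|q-1\|_2^{2/3}$.

For the proof we may assume that $P$, and hence $\mu$, has barycenter $0$. In particular $0\in D$. Fix $0<a<1$ and let $\mu_a$ be the image of $\mu$ under $x\mapsto ax$. It is carried by $aD$, where its density is at most $Ma^{-d}e^{-V(x/a)}$. Since $V(x)\le aV(x/a)+(1-a)V(0)$, we have

$$\mu_a\le M_aP,\qquad M_a=Ma^{-d}e^{(1-a)(V(0)-\inf V)}, \tag{2.6}$$

and $M_a\to M$ as $a\to1$.

We first construct a sample with exact marginals $P$ whose mean dominates $\mu_a$.

**Lemma 1** *There are finite convex functions $u\ge0$ and $\psi$ on $D$ such that*

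$$R(dy)=\exp\Big\{u(\bar y)-V(\bar y)-\sum_{j=1}^k\psi(y_j)\Big\}\,dy \tag{2.7}$$

*is a probability on $D^k$ with all marginals equal to $P$, and such that the law $\nu$ of $\bar y$ under $R$ satisfies*

$$\mu_a\preceq\nu,\qquad \int u\,d\mu_a=\int u\,d\nu<\infty. \tag{2.8}$$

**Proof.** Over finite convex functions $u\in L^1(\mu_a)$ and $\psi_1,\dots,\psi_k\in L^1(P)$ on $D$, we minimize

$$J=\log Z+\sum_j\int\psi_j\,dP-\int u\,d\mu_a,\qquad Z=\int_{D^k}e^{u(\bar y)-V(\bar y)-\sum_j\psi_j(y_j)}\,dy.$$

The functional is finite at $u=0$, $\psi_j=V$. It is convex and symmetric in the $\psi_j$, so its infimum is unchanged if all $\psi_j$ equal one function $\psi$.

Adding constants to $u$ or $\psi$ does not change $J$. Neither does adding a linear function $\ell$ to $u$ and $\ell/k$ to $\psi$. We may thus assume $u\ge0=u(0)$. Convexity of $V$ then gives $Z\ge(\int_D e^{-\psi-V/k})^k$. Normalizing this last integral to be $1$, we obtain

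$$J\ge k\int\psi\,dP-\int u\,d\mu_a. \tag{2.9}$$

Let $a<b<1$, let $W_0,\dots,W_k$ be independent with law $P$, and put $U_j=bW_0+(1-b)W_j$. The vector $(U_1,\dots,U_k)$ has a bounded density on $D^k$. Moreover,

$$\mathbb E\psi(U_j)\le\int\psi\,dP,\qquad \mathbb EV(\bar U)\le\int V\,dP,\qquad \mathbb Eu(\bar U)\ge\mathbb Eu(bW_0),$$

while $\int u\,d\mu_a\le\mathbb Eu(aW_0)\le(a/b)\,\mathbb Eu(bW_0)$. Jensen's inequality for the exponential therefore yields

$$J\ge(1-a/b)\,\mathbb Eu(bW_0)-K_b, \tag{2.10}$$

with $K_b$ independent of $u$ and $\psi$.

Take a normalized minimizing sequence $(u_n,\psi_n)$. By (2.10), $\mathbb Eu_n(bW_0)$ is bounded for each $b$, and so is $\int u_n\,d\mu_a$. By (2.9), $\int\psi_n\,dP$ is bounded above. The normalization reads $\int e^{-\psi_n+(1-1/k)V}dP=1$, so $\psi_n$ is bounded in $L^1(P)$. Along a subsequence, $u_n\to u$ and $\psi_n\to\psi$ locally uniformly on $D$.

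Fatou's lemma applies to $Z$ and to $\int\psi_n\,dP$. For the last term of $J$, note that the closure of $aD$ lies in $D$. The ratio of the density of $\mu_a$ to that of $bW_0$ is at most a constant times $e^{-(1-a/b)V(x/a)}$, which tends to zero at infinity. Hence $\int u_n\,d\mu_a\to\int u\,d\mu_a$, and $(u,\psi,\dots,\psi)$ is a minimizer. Add a constant to $\psi$ so that $Z=1$.

For $y_1\in D$ define

$$e^{\tilde\psi(y_1)}=\int_{D^{k-1}}\exp\Big\{u(\bar y)+V(y_1)-V(\bar y)-\sum_{j\ge2}\psi(y_j)\Big\}\,dy_2\cdots dy_k. \tag{2.11}$$

By (2.5) with $\tau=1/k$, the integrand is log-convex in $y_1$, so $\tilde\psi$ is convex. The first marginal of $R$ is $e^{\tilde\psi-\psi}P$. It follows that $\tilde\psi$ is finite on $D$ and $P$-integrable.

Replacing $\psi_1$ by $\tilde\psi$ keeps $Z=1$. Minimality gives

$$\int(\tilde\psi-\psi)\,dP\ge0=\log\int e^{\tilde\psi-\psi}\,dP.$$

By strict convexity of the exponential, $\tilde\psi=\psi$ almost everywhere, and then everywhere by continuity. Thus all marginals of $R$ equal $P$, and $\nu$ has an exponential moment.

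Now replace $u$ by $u+t\phi$, with $\phi$ Lipschitz and convex. We get $\log\int e^{t\phi}d\nu\ge t\int\phi\,d\mu_a$, and letting $t\downarrow0$ gives $\mu_a\preceq\nu$.

Finally, replace $u$ by $(1-t)u$. This gives $\int t^{-1}(1-e^{-tu})\,d\nu\le\int u\,d\mu_a$. By monotone convergence $\int u\,d\nu\le\int u\,d\mu_a$, and (2.8) follows. $\square$

Let $R_x$ be the conditional law of $R$ given $\bar y=x$. On the affine subspace $\{\bar y=x\}$ its density is proportional to $\prod_j e^{-\psi(y_j)}$, where $\psi=+\infty$ outside $D$. Hence $R_x$ is exchangeable and log-concave. Put

$$e^{-\Psi(x)}=k^d\,\big(e^{-\psi}\big)^{*k}(kx),\qquad\text{so that}\qquad \nu=e^{u-\Psi}P. \tag{2.12}$$

The function $e^{-\Psi}$ is positive on $D$, finite almost everywhere, and log-concave by Theorem 2. Therefore $\Psi$ is finite and convex on $D$.

For a convex function $\phi$ we write

$$\delta_\phi(x,x')=\frac{\phi(x)+\phi(x')}2-\phi\Big(\frac{x+x'}2\Big).$$

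By Theorem 1, we can fix $X\sim\mu_a$ and $X'\sim\nu$ with $\mathbb E(X'\,|X)=X$.

**Lemma 2** *The density $r=d\mu_a/d\nu$ and the pair $(X,X')$ satisfy*

$$\int r^2\,d\nu\le M_a,\qquad \mathbb E\,\delta_\Psi(X,X')\le\tfrac12\log M_a. \tag{2.13}$$

**Proof.** By (2.8) and the conditional Jensen inequality, $\mathbb E(u(X')\,|X)=u(X)$. Set $w=\Psi-u=\log(dP/d\nu)$. Since $\Psi$ is convex,

$$w(X)\le\mathbb E(w(X')\,|X),\qquad\text{hence}\qquad \mathbb Ee^{w(X)}\le\mathbb Ee^{w(X')}=1.$$

These bounds, together with an affine minorant of $\Psi$, show that $w(X)$ and $w(X')$ are integrable. By (2.6) we have $r\le M_ae^w$, so $\int r^2d\nu=\mathbb Er(X)\le M_a$.

Next, $\mathbb Ew(X')\le0$, and

$$-\mathbb Ew(X)\le\log\int e^{-w}d\mu_a\le\log\Big(M_a\int e^{-w}dP\Big)=\log M_a.$$

Thus $\mathbb E\Psi(X')-\mathbb E\Psi(X)\le\log M_a$. The second inequality follows, because $\mathbb E\Psi\big((X+X')/2\big)\ge\mathbb E\Psi(X)$. $\square$

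We now correct the law of the mean. Define

$$Q=r(\bar y)\,R=\int R_x\,\mu_a(dx). \tag{2.14}$$

Under $Q$ the mean has law $\mu_a$. The first marginal of $Q$ is $qP$, where $q(Y_1)=\mathbb E_R(r(\bar Y)\,|Y_1)$, and (2.13) gives $\|q\|_2^2\le M_a$. It remains to show that $q$ is close to $1$.

**Lemma 3** *For every Borel function $\sigma:D^{k-1}\to[0,1]$,*

$$\mathbb E_R\big[(q(Y_1)-1)\,\sigma(Y_2,\dots,Y_k)\big]\le\sqrt{\frac{\log M_a}{k}}. \tag{2.15}$$

**Proof.** Let $p_y$ be the conditional density of $(Y_2,\dots,Y_k)$ given $Y_1=y$ under $R$. It is the integrand of (2.11) divided by $e^{\psi(y)}$. That integrand is log-convex in $y$, so

$$\sqrt{p_y\,p_{y'}}\ge e^{-\delta_\psi(y,y')}\,p_{(y+y')/2}.$$

The total variation distance between $p_y$ and $p_{y'}$ is at most $\big(1-(\int\sqrt{p_yp_{y'}})^2\big)^{1/2}$, hence at most $(2\delta_\psi(y,y'))^{1/2}$. The function $\Phi(y)=\int\sigma p_y$ consequently satisfies, for every $\lambda>0$,

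$$\lambda\big(\Phi(y)-\Phi(y')\big)\le\frac{\lambda^2}2+\delta_\psi(y,y'). \tag{2.16}$$

Fix $x,x'\in D$. On the subspaces $\{\bar y=x\}$, $\{\bar y=x'\}$ and $\{\bar y=(x+x')/2\}$, each parametrized by $y_1,\dots,y_{k-1}$, consider respectively

$$h_0=\prod_je^{2\lambda\Phi(y_j)-\psi(y_j)},\qquad h_1=\prod_je^{-2\lambda\Phi(y_j)-\psi(y_j)},\qquad h=e^{k\lambda^2/2}\prod_je^{-\psi(y_j)}.$$

By (2.16) they satisfy the hypothesis of Theorem 2 with $\tau=1/2$. Therefore

$$\Big(\mathbb E_{R_x}e^{2\lambda\sum_j\Phi(Y_j)}\Big)^{1/2}\Big(\mathbb E_{R_{x'}}e^{-2\lambda\sum_j\Phi(Y_j)}\Big)^{1/2}\le e^{k\lambda^2/2+\delta_\Psi(x,x')}.$$

Jensen's inequality and exchangeability give

$$\mathbb E_{R_x}\Phi(Y_1)-\mathbb E_{R_{x'}}\Phi(Y_1)\le\frac\lambda2+\frac{\delta_\Psi(x,x')}{k\lambda}.$$

Substitute $(X,X')$ for $(x,x')$ and take expectations. The left side becomes $\int\Phi\,(q-1)\,dP$, which is the left side of (2.15). By (2.13) the right side is at most $\lambda/2+(\log M_a)/(2k\lambda)$. Optimizing in $\lambda$ ends the proof. $\square$

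**Proof of Theorem 3.** We first prove (ii) for $Q$, with $M_a$ in place of $M$. Put $\theta=(M_a^3/k)^{1/6}$. We may assume $\theta\le1$, since $\|q-1\|_1\le2$ in any case. Let

$$T=\frac1k\sum_{j=1}^k(q(Y_j)-1),\qquad T'=\frac1k\sum_{j=2}^k(q(Y_j)-1),\qquad s(t)=\min(1,t_+/\theta).$$

We have $|s(T)-s(T')|\le|q(Y_1)-1|/(k\theta)$. Exchangeability and Lemma 3, with $\sigma=s(T')$, give

$$\theta\,R(T>\theta)\le\mathbb E_R[T\,s(T)]=\mathbb E_R\big[(q(Y_1)-1)\,s(T)\big]\le\sqrt{\frac{M_a}k}+\frac{M_a}{k\theta}.$$

By (2.13) and the Cauchy–Schwarz inequality, $\eta=Q(T>\theta)$ satisfies

$$\eta^2\le M_a\,R(T>\theta)\le\theta^2+\theta^4\le2\theta^2.$$

Let $q_0P$ be the first marginal of the restriction of $Q$ to $\{T\le\theta\}$. Then $0\le q_0\le q$ and $\int q_0\,dP=1-\eta$. This restriction is exchangeable, so

$$\int q_0^2\,dP\le\int q_0\,q\,dP=\mathbb E_Q\big[(1+T)1_{\{T\le\theta\}}\big]\le(1+\theta)(1-\eta).$$

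Hence $\|q_0-1\|_2^2\le\theta+\eta\le4\theta$, and

$$\|q-1\|_1=2\int(1-q)_+\,dP\le2\,\|q_0-1\|_2\le4\sqrt\theta.$$

Now let $a\to1$, and write $Q_a,R_a,\nu_a$ to display the dependence on $a$. The marginal densities of $Q_a$ are bounded in $L^2(P)$, so the family $Q_a$ is tight. By (2.14), $Q_a$ is the mean of a random probability measure, and the laws of these random measures are therefore tight too. Pass to a convergent subsequence.

The exchangeable log-concave laws under which $\bar y$ is constant form a weakly closed set. Hence the limit of $Q_a$ satisfies (iv), and it clearly satisfies (i). Property (ii) follows from weak compactness in $L^2(P)$ and lower semicontinuity of the norms.

For (iii), put $G(y)=k^{-1}\sum_jg(y_j)-g(\bar y)\ge0$. Then

$$\int G\,dR_a=\int g\,dP-\int g\,d\nu_a\le\int g\,dP-\int g\,d\mu_a,$$

which tends to zero by Fatou's lemma. For $t>0$ it follows that $Q_a(G>t)^2\le M_aR_a(G>t)\to0$. The set $\{y\in D^k:G(y)>t\}$ is open, so it is null for the limit law. $\square$

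**Remark 1** *Both bounds in (ii) matter. If $D=\mathbb R^d$, one can take $k-1$ independent points with law $P$ and let one further, randomly placed, point adjust the mean. This gives $\|q-1\|_1\le2/k$ for every $\mu$ and carries no information. By contrast, if (i) and (1.3) hold for all $k$, then (1.1) and Hölder's inequality imply $\mu\preceq P$. Among laws $\mu\le MP$, the representation thus characterizes the convex order.*

**Remark 2** *The hypothesis $\mu\le MP$ cannot simply be dropped. Let $P$ be the product of $d$ standard exponential laws and let $\mu$ be the point mass at $(1,\dots,1)$. If $\bar Y\sim\mu$ and the $Y_j$ lie in the positive orthant, then $Y_1\in[0,k]^d$. For fixed $k$, the $P$-probability $(1-e^{-k})^d$ of this cube tends to zero as $d\to\infty$.*

## 3 Approximately convex functions.

**Theorem 4** *Let $P$ be admissible with domain $D\subset\mathbb R^d$, let $\varepsilon>0$, and let $f:D\to\mathbb R$ be Borel and $\varepsilon$-convex. There is a convex function $g:D\to\mathbb R$ such that*

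$$P\big(|f-g|>t\varepsilon\big)\le Ce^{-c\sqrt t}\qquad\text{for all } t>0. \tag{3.17}$$

*In particular, $\|f-g\|_p\le Cp^2\varepsilon$ for all $1\le p<\infty$.*

**Proof.** By homogeneity take $\varepsilon=1$. Iterating the midpoint inequality gives

$$f(\bar y)\le\frac1k\sum_{j=1}^kf(y_j)+n\qquad\text{for } k=2^n. \tag{3.18}$$

The function $f$ is locally bounded, by the theorem of Hyers and Ulam. Exhaust $D$ by bounded open convex sets $D_i$ with closure in $D$. Suppose the theorem holds for each $P(\cdot\,|D_i)$, with a convex function $g_i$. The $g_i$ are then bounded in $L^1_{\rm loc}$, and a locally uniform limit of a subsequence satisfies (3.17) by Fatou's lemma. So we may assume that $D$ and $f$ are bounded.

*Choice of $g$.* Put $\beta=1/400$. Over convex $g\in L^1(P)$, minimize

$$\int\big(e^{\beta(f-g)}-\beta(f-g)\big)\,dP.$$

Since $e^s-s\ge|s|$, minimizing sequences are bounded in $L^1(P)$, and a minimizer $g$ exists by Fatou's lemma. It is bounded below, so $F=f-g$ is bounded above.

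Set $\mu=e^{\beta F}P$. The variations $g+t\phi$, with $t\downarrow0$ and $\phi$ Lipschitz and convex, show that $\mu$ is a probability and that $\mu\preceq P$. The variations $(1+t)g$ show that $\int g\,d\mu=\int g\,dP$. Since $\mu$ has mass one,

$$P(F>t)\le e^{-\beta t}. \tag{3.19}$$

It remains to bound the lower tail of $F$.

*Truncation of $\mu$.* Take $X_0\sim\mu$ and $W\sim P$ with $\mathbb E(W\,|X_0)=X_0$. For an integer $n\ge1$, let $\mu^{(n)}$ be the law of the vector which equals $X_0$ if $F(X_0)\le8n$, and $W$ otherwise. Then

$$\mu\preceq\mu^{(n)}\preceq P,\qquad \mu^{(n)}\le(1+e^{8\beta n})P,\qquad \int g\,d\mu^{(n)}=\int g\,dP.$$

Apply Theorem 3 to $\mu^{(n)}$ with $k=2^n$. By (1.3),

$$\|q-1\|_1\le\|q-1\|_{3/2}\le3e^{4\beta n}2^{-n/36}\le3e^{-n/200}. \tag{3.20}$$

Draw a component of the mixture in (iv). Let $x$ be its constant mean and $m$ its first marginal. Then $x$ has law $\mu^{(n)}$, the random measure $m$ is log-concave, and $\mathbb Em=qP$. Let $\ell$ be an affine function supporting $g$ at $x$. By (iii) and (3.18), almost every component satisfies

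$$F=f-\ell\quad m\text{-a.e.},\qquad F(x)\le\int F\,dm+n. \tag{3.21}$$

*Upper tail under $\mu$.* By (3.19), (3.20) and Hölder's inequality,

$$\mathbb E\int(F-n)_+\,dm\le\int(F-n)_+\,dP+\|F_+\|_3\,\|q-1\|_{3/2}\le Ce^{-cn}.$$

Hence

$$\Pr\Big\{\int F_+\,dm>2n\Big\}\le Ce^{-cn}. \tag{3.22}$$

Together with (3.21), this gives

$$\mu(3n<F\le8n)\le\mu^{(n)}(F>3n)\le Ce^{-cn}.$$

This holds for every $n$, and the intervals $(3i,8i]$ with $i\ge n$ cover $(3n,\infty)$. Thus $\mu(F>3n)\le Ce^{-cn}$. Since also $\mu(F<-n)\le e^{-\beta n}$, we obtain

$$\mu^{(n)}(F<-n)\le\mu(F<-n)+\mu(F>8n)\le Ce^{-cn}. \tag{3.23}$$

*Lower tail under $P$.* By (3.21)–(3.23), with probability at least $1-Ce^{-cn}$ the component satisfies $\int F_+\,dm\le2n$ and $\int F\,dm\ge-2n$. It then satisfies $\int F_-\,dm\le4n$ as well. For such a component consider the subsets of $D$

$$A=\{f-\ell\le-21n^2\},\qquad B=\{f-\ell\le4n\},\qquad E=\{f-\ell\le-16n\}.$$

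Markov's inequality gives $m(B)\ge1/2$ and $m(E)\le1/4$. As $f-\ell$ is $1$-convex, we have $\frac1nA+(1-\frac1n)B\subset E$. Log-concavity of $m$ yields $\frac12m(A)^{1/n}\le\frac14$, that is, $m(A)\le2^{-n}$.

Averaging over the components and using (3.20),

$$P(F\le-21n^2)\le\|q-1\|_1+Ce^{-cn}+2^{-n}\le Ce^{-cn}.$$

The function $g$ does not depend on $n$, so this bound and (3.19) prove (3.17). The moment bound follows by integration. $\square$

**Remark 3** *The result fails for $p=\infty$. On the open simplex of dimension $d$, the entropy $f(x)=\sum_{i=0}^dx_i\log_2(1/x_i)$ is continuous and $1$-convex. It tends to $0$ at the vertices and equals $\log_2(d+1)$ at the center. Its $L^\infty$ distance from every convex function is therefore at least $\frac12\log_2(d+1)$. We do not claim that the exponents in Theorems 3 and 4 are optimal.*

## 4 Functionals of a Hilbert space.

Since the constants above do not involve $d$, both results pass to the limit.

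**Theorem 5** *Let $P$ be a Gaussian law on a separable Hilbert space $\mathfrak X$.*

*(a) Let $\mu$ be a law with $\mu\preceq P$ and $\mu\le MP$. For every $k\ge2$ there is an exchangeable sample of $\mathfrak X$-valued random elements satisfying (i) and (ii) of Theorem 3.*

*(b) Let $1\le p<\infty$, $\varepsilon>0$, and let $f:\mathfrak X\to\mathbb R$ be Borel and $\varepsilon$-convex, with $f\in L^p(P)$. There is a continuous convex function $g:\mathfrak X\to\mathbb R$ with $\|f-g\|_p\le Cp^2\varepsilon$.*

**Proof.** We may assume that $P$ is centered. If its covariance has finite rank, Theorems 3 and 4 apply on its support. Otherwise, enumerate an orthonormal basis of the support consisting of eigenvectors of the covariance. Let $\Pi_d$ be the orthogonal projection on the span of the first $d$ of them. Write $P_d$ and $\mu_d$ for the images of $P$ and $\mu$ under $\Pi_d$.

(a) We have $\mu_d\preceq P_d$ and $\mu_d\le MP_d$. Theorem 3 gives a sample in $\Pi_d\mathfrak X$ with marginal law $q_dP_d$. Along a subsequence, $q_d\circ\Pi_d$ converges weakly in $L^2(P)$ to a density $q$, which satisfies the bounds in (ii).

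For bounded continuous $\phi$ we have $\phi\circ\Pi_d\to\phi$ in $L^2(P)$. Hence $q_dP_d\to qP$ weakly, and the joint laws of the samples are tight. Every limit point is exchangeable and has marginal $qP$. Its mean has law $\mu$, because $\mu_d\to\mu$.

(b) Let $X\sim P$ and $N=X-\Pi_dX$, which is independent of $\Pi_dX$. For $x\in\Pi_d\mathfrak X$ put $f_d(x)=\mathbb Ef(x+N)$.

By Fubini's theorem $f(x+N)$ is integrable for almost every $x$. Given an arbitrary $x$, choose $h$ such that $x-h$, $x+h$ and $x+2h$ all have this property. The inequalities

$$2f(x+h+N)-f(x+2h+N)-2\varepsilon\le f(x+N)\le\frac{f(x-h+N)+f(x+h+N)}2+\varepsilon$$

show that $f(x+N)$ is integrable too. Thus $f_d$ is finite, Borel and $\varepsilon$-convex.

By martingale convergence, $\|f-f_d\circ\Pi_d\|_p\le\varepsilon$ for some $d$. Apply Theorem 4 to $f_d$ and $P_d$, and compose the resulting convex function with $\Pi_d$. $\square$

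## 5 Applications.

### 5.1 A convexity criterion based on empirical means.

Let $P$ be admissible on $\mathbb R^d$, or Gaussian on a separable Hilbert space. Write $\operatorname{dist}_p(f)$ for the $L^p(P)$ distance from $f$ to the cone of Lipschitz convex functions. For $f\in L^2(P)$ define

$$\Delta_k(f)=\sup\ \mathbb E\Big[f(\bar Y)-\frac1k\sum_{j=1}^kf(Y_j)\Big].$$

The supremum runs over exchangeable samples for which both $Y_1$ and $\bar Y$ have a density with respect to $P$ of squared $L^2$ norm at most $2$. Thus $\Delta_k$ measures the average violation of (1.1) at points which are typical for $P$. The next result assumes no approximate convexity.

**Corollary 1** *For every $f\in L^3(P)$ and every $k\ge2$,*

$$\operatorname{dist}_1(f)-3k^{-1/36}\|f\|_3\ \le\ \Delta_k(f)\ \le\ 2\operatorname{dist}_2(f). \tag{5.24}$$

**Proof.** Let $\bar q$ and $q$ be the densities of $\bar Y$ and $Y_1$. For Lipschitz convex $g$, inequality (1.1) gives

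$$\int f\,(\bar q-q)\,dP\le\int(f-g)(\bar q-q)\,dP\le2\|f-g\|_2,$$

since $\|\bar q-q\|_2^2\le\|\bar q\|_2^2+\|q\|_2^2\le4$. This is the upper bound.

By the Hahn–Banach theorem there is $h$ with $|h|\le1$ such that $\int fh\,dP=\operatorname{dist}_1(f)$ and $\int gh\,dP\le0$ for all Lipschitz convex $g$. Then $\mu=(1+h)P$ is a law with $\mu\preceq P$ and $\mu\le2P$. The sample provided by Theorem 3 or Theorem 5 is allowed in the definition of $\Delta_k$. Hence

$$\operatorname{dist}_1(f)=\int f\,d\mu-\int fq\,dP+\int f\,(q-1)\,dP\le\Delta_k(f)+\|f\|_3\,\|q-1\|_{3/2},$$

and (1.3) completes the proof. $\square$

In particular, if $\|f\|_3\le1$ and $\operatorname{dist}_1(f)\ge\delta$, then $f$ violates (1.1) by at least $\delta/2$ on average, for some dependent sample of size $\lceil(6/\delta)^{36}\rceil$. This is an existence statement, and the law of the sample depends on $f$.

### 5.2 Convexity of regression models.

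Let $X$ be a Gaussian covariate in a separable Hilbert space and let $W$ be a square integrable response. Suppose that the regression function $f(x)=\mathbb E(W\,|X=x)$ has an $\varepsilon$-convex Borel version. Theorem 5(b) with $p=2$ gives a continuous convex $g$ such that

$$\mathbb E\big(W-g(X)\big)^2\le\mathbb E\big(W-f(X)\big)^2+C\varepsilon^2.$$

Imposing convexity on such a model therefore increases the best quadratic risk by at most $C\varepsilon^2$, whatever the covariance of $X$.

### 5.3 Convex hulls.

By Carathéodory's theorem, every point of the convex hull of $S\subset\mathbb R^d$ is a convex combination of points of $S$ whose weights have entropy at most $\log_2(d+1)$. The dimension disappears if small sets are neglected.

**Corollary 2** *Let $P$ be admissible on $\mathbb R^d$, let $S$ be a Borel set and let $0<\delta<1$. There is a convex set $K$ with $P(S\setminus K)\le\delta$ such that every $x\in K$, outside a set of probability at most $\delta$, is a finite convex combination*

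$$x=\sum_i\lambda_is_i,\qquad s_i\in S,\qquad \sum_i\lambda_i\log_2\frac1{\lambda_i}\le C\log^2\frac2\delta.$$

**Proof.** If $P(S)\le\delta$, take $K$ empty. Otherwise choose a compact set $S'\subset S\cap D$ with $P(S\setminus S')\le\delta/2$, and let $D'$ be the interior of its convex hull. Then $P(S'\setminus D')=0$, and $P(\cdot\,|D')$ is admissible.

For $x\in D'$ let $f(x)$ be the infimum of the entropies of the finite convex combinations of points of $S'$ which equal $x$. For a fixed number of points this infimum is lower semicontinuous, so $f$ is Borel. It vanishes on $S'\cap D'$. Merging two combinations shows that $f$ is $1$-convex.

Theorem 4 gives a convex $g$ on $D'$ and a number $t=C\log^2(2/\delta)$ such that $|f-g|\le t$ outside a set of probability at most $\delta/2$. Put $K=\{x\in D':g(x)\le t\}$. Outside the exceptional set, points of $S'\cap D'$ belong to $K$, and points of $K$ satisfy $f\le2t$. $\square$

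## References

[1] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* **12** (1974), 239–252.

[2] F. Cabello Sánchez, J.M.F. Castillo and P.L. Papini. Seven views on approximate convexity and the geometry of $K$-spaces. *J. London Math. Soc.* **72** (2005), 457–477.

[3] E. Casini and P.L. Papini. A counterexample to the infinity version of the Hyers and Ulam stability theorem. *Proc. Amer. Math. Soc.* **118** (1993), 885–890.

[4] P.W. Cholewa. Remarks on the stability of functional equations. *Aequationes Math.* **27** (1984), 76–86.

[5] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** (1975), 146–158.

[6] S.J. Dilworth, R. Howard and J.W. Roberts. Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam. *Adv. Math.* **172** (2002), 1–14.

[7] M. Fathi, N. Gozlan and M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. Partial Differential Equations* **59** (2020), article 96.

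[8] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* **130** (2004), 415–440.

[9] D.M. Hua, A. Song and S. Tudose. On Talagrand's convexity conjecture. Preprint, arXiv:2605.10908, 2026.

[10] D.H. Hyers and S.M. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.* **3** (1952), 821–828.

[11] S.G.G. Johnston. On creating convexity in high dimensions. Preprint, 2025.

[12] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* **13** (1963), 1251–1279.

[13] M. Laczkovich. The local stability of convexity, affinity and of the Jensen equation. *Aequationes Math.* **58** (1999), 135–142.

[14] S. Leorato. A refined Jensen's inequality in Hilbert spaces and empirical approximations. *J. Multivariate Anal.* **100** (2009), 1044–1060.

[15] T. Mao and R. Wang. On aggregation sets and lower-convex sets. *J. Multivariate Anal.* **138** (2015), 170–181.

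[16] T. Mao, B. Wang and R. Wang. Sums of standard uniform random variables. *J. Appl. Probab.* **56** (2019), 918–936.

[17] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* **1** (1991), 188–197.

[18] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** (1973), 335–343.

[19] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** (1965), 423–439.
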